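\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\intercal}
\newcommand{\p}{{\mathsf{p}}}
\newcommand{\q}{{\mathsf{q}}}
\newcommand{\m}{{\mathsf{m}}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title[A short proof of the oracle properties of the adaptive Elastic-Net]{A short proof of the oracle properties of the adaptive Elastic-Net for sparse diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adaptive Elastic-Net of De Gregorio, Frisardi, Iafrate and Iacus selects and estimates the parameters of a sparse ergodic diffusion from high-frequency data. Their main theorem asserts three oracle properties: consistency at mixed rates, selection consistency and asymptotic normality. We read all three from one inequality, obtained by evaluating the objective function at two points. The proof uses no optimality conditions, no preliminary rate for the estimator and no limit theorem for minimizers.

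The original statement of asymptotic normality lacks a condition on the Ridge coefficients and is false without one. We prove it under a condition that is necessary and sufficient. The same computation gives the moment bounds and sharper non-asymptotic bounds for the block-diagonal estimator.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A penalized estimator of a sparse parameter has the form
\[
\hat\theta_n\in\arg\min_{\theta\in\Theta}\{\mathfrak L_n(\theta)+p_n(\theta)\},
\]
where $\mathfrak L_n$ measures the fit to the data and $p_n$ favours vectors with many zeros. Following \cite{fanli}, one says that it has the oracle properties if it finds the zero coefficients and estimates the others as accurately as if the zeros were known. In linear regression this is achieved by the adaptive LASSO \cite{zou} and by the adaptive version \cite{zouzhang} of the Elastic-Net \cite{zouhastie}.

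For diffusion processes it is convenient to take for $\mathfrak L_n$ a quadratic form centred at an initial estimator, as proposed in \cite{wangleng}. LASSO and Bridge penalties were studied in this way in \cite{dgi12}, \cite{sy} and \cite{dgi21}. De Gregorio, Frisardi, Iafrate and Iacus \cite{source} introduced the corresponding adaptive Elastic-Net. Its oracle properties, in which the drift and diffusion parameters have different rates, form their Theorem 1.

Results of this type have been proved in three ways. The proof in \cite{source}, like those in \cite{sy} and \cite{dgi21}, has three stages. One first finds the rate of the estimator. One then rules out the boundary of $\Theta$ and shows that a false positive contradicts a stationarity equation. Finally, one solves a second stationarity equation on the event of correct selection. Another method passes to the limit in the rescaled convex problem (see \cite{knightfu}, \cite{zou} and the general framework of \cite{qt}). It needs a limit theorem for minimizers and a further argument for exact zeros. The third method builds a candidate on the true support and verifies the Karush--Kuhn--Tucker (KKT) conditions there. See \cite{fuchs}, \cite{zhaoyu} and \cite{wainwright} for the LASSO, \cite[Lemma 12.1]{zvb} for the weighted LASSO, and \cite{jiayu} and \cite[Theorem 3.2]{zouzhang} for the Elastic-Net. This verification gives no conclusion when the candidate is not the minimizer, so it does not cover the consistency statement of \cite{source}, which allows small weights on the zero coefficients.

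Our proof is closest to the third method, from which we borrow the explicit candidate $\theta_n^\circ$. Rather than test whether it is optimal, we subtract the values of the objective function at $\hat\theta_n$ and $\theta_n^\circ$. This gives
\[
|A_n^{-1}(\hat\theta_n-\theta_n^\circ)|\le\frac1{\tau_n}\sum_{j:\,\theta_{0,j}=0}\big(2|g_{n,j}|-w_{n,j}\big)_+ ,
\]
where $A_n$ is the matrix of rates, the $w_{n,j}$ are the rescaled weights, and $1/\tau_n$ and $g_n$ are bounded in probability. The right-hand side is bounded in probability, which gives consistency. It is exactly zero once the weights are large, which gives selection consistency. The limit law is then read from the formula for $\theta_n^\circ$.

The one device in the computation is to write the $\ell_1$ penalty as a linear function plus a nonnegative remainder. This remainder is the Bregman distance used in inverse problems \cite{bo}, where it is known to control the coordinates outside the support \cite{ghs}. Thus the ingredients are classical, and our contribution is to reduce the whole theorem to a single comparison. We also find the exact range of Ridge coefficients for which asymptotic normality holds.

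Section \ref{sec:def} recalls the model and the estimator. Section \ref{sec:tp} states the inequality, the oracle properties and the necessity of the Ridge condition. Section \ref{sec:nab} records some finite-sample consequences, and Section \ref{sec:proofs} contains the proofs.

\section{The Elastic-Net estimator for discretely observed diffusions}\label{sec:def}

We work in the setting of \cite{source}. An ergodic solution of
\[
\mathrm dX_t=b(X_t,\alpha)\,\mathrm dt+\sigma(X_t,\beta)\,\mathrm dW_t,\qquad X_0=x_0,
\]
is observed at the times $i\Delta_n$, $0\le i\le n$, with $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. The parameter $\theta=(\alpha,\beta)$ ranges over a compact set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\mathbb R^\p\times\mathbb R^\q=\mathbb R^\m$. The true value $\theta_0=(\alpha_0,\beta_0)$ is an interior point.

Put $s:=\sgn\theta_0$, taken coordinatewise with $\sgn0=0$, and
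\[
\star:=\{j:\theta_{0,j}\ne0\},\qquad \bullet:=\{j:\theta_{0,j}=0\}.
\]
As subscripts, these sets select subvectors and submatrices, and $M_{\star\star}^{-1}$ means $(M_{\star\star})^{-1}$. We write $\m^0$ for the size of $\star$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\tau_{\min}$ and $\tau_{\max}$ for the extreme eigenvalues, and $x_+:=\max(x,0)$.

The procedure requires an initial estimator $\tilde\theta_n=(\tilde\alpha_n,\tilde\beta_n)$ and a symmetric, almost surely positive definite random matrix $\hat G_n$. It also requires positive random weights and positive deterministic Ridge coefficients, which we collect in
\[
\omega_n:=(\kappa_{n,1},\dots,\kappa_{n,\p},\pi_{n,1},\dots,\pi_{n,\q})^\tr,\qquad
C_n:=\diag(\lambda_{2,n}\mathbf I_\p,\gamma_{2,n}\mathbf I_\q).
\]
The adaptive Elastic-Net estimator $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ is any measurable minimizer over $\Theta$ of
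\begin{equation}\label{eq:obj}
\mathcal F_n(\theta):=(\theta-\tilde\theta_n)^\tr\hat G_n(\theta-\tilde\theta_n)+\sum_{j=1}^\m\omega_{n,j}|\theta_j|+\theta^\tr C_n\theta .
\end{equation}

\begin{remark}
The regularity conditions imposed on $b$ and $\sigma$ in \cite{source} serve to provide $\tilde\theta_n$ and $\hat G_n$ with the properties P1--P3 below, for instance by quasi-likelihood \cite{yoshida}. These properties are hypotheses of the theorem, there and here, so the conditions play no further role. The convexity of $\Theta$, also assumed in \cite{source}, is not needed.
\end{remark}

\section{Oracle properties of the Elastic-Net estimator}\label{sec:tp}

Let $A_n:=\diag\big((n\Delta_n)^{-1/2}\mathbf I_\p,\,n^{-1/2}\mathbf I_\q\big)$, so that $A_n\to0$. We rescale the errors, the matrix and the penalties by setting
\begin{gather*}
\hat u_n:=A_n^{-1}(\hat\theta_n-\theta_0),\qquad z_n:=A_n^{-1}(\tilde\theta_n-\theta_0),\qquad
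\hat D_n:=A_n\hat G_nA_n,\qquad\tau_n:=\tau_{\min}(\hat D_n),\\
w_n:=A_n\omega_n,\qquad
\rho_n:=A_nC_n\theta_0=\Big(\frac{\lambda_{2,n}}{\sqrt{n\Delta_n}}\,\alpha_0,\ \frac{\gamma_{2,n}}{\sqrt n}\,\beta_0\Big).
\end{gather*}
In this notation the assumptions of \cite{source}, with their original labels, are the following.
\begin{itemize}
\item[P1.] $z_n=O_p(1)$.
\item[P2.] $z_n\dto Z\sim N_\m(0,\Gamma^{-1})$, where $\Gamma=\diag(\Gamma^{\alpha\alpha},\Gamma^{\beta\beta})$ is the Fisher information at $\theta_0$.
\item[P3.] $\hat D_n\pto G$, with $G$ symmetric and positive definite.
\item[P4.] P3 holds with $G=\diag(G^{\alpha\alpha},G^{\beta\beta})$.
\item[A1.] $w_{n\star}=O_p(1)$.
\item[A2.] $A_nC_n=O(1)$.
\item[A3.] $w_{n\star}=o_p(1)$.
\item[A4.] $w_{n,j}\pto\infty$ for every $j\in\bullet$.
\end{itemize}
We allow $G$ to be random. In that case P2 is understood jointly: $(z_n,G)\dto(Z,G)$ with $Z$ independent of $G$ (see Remark \ref{rem:random}). For deterministic $G$ this adds nothing.

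Define
\[
H_n:=\hat D_n+A_nC_nA_n,\qquad y_n:=\hat D_nz_n-\rho_n-\tfrac12\diag(s)\,w_n .
\]
The point with which we compare the estimator is
\begin{equation}\label{eq:cand}
\theta_n^\circ:=\theta_0+A_nv_n,\qquad\text{where}\quad v_{n\star}:=(H_n)_{\star\star}^{-1}\,y_{n\star},\quad v_{n\bullet}:=0 .
\end{equation}
The next lemma is deterministic and uses none of P1--P4 and A1--A4.

\begin{lemma}[Comparison inequality]\label{lem:key}
Let $g_n:=\hat D_n(z_n-v_n)$. If $\theta_n^\circ\in\Theta$ and $\sgn\theta_n^\circ=s$, then
\begin{equation}\label{eq:key}
|\hat u_n-v_n|\le\frac1{\tau_n}\sum_{j\in\bullet}\big(2|g_{n,j}|-w_{n,j}\big)_+ .
\end{equation}
\end{lemma}

Let $\mathfrak G$ be the $\m^0\times\m$ matrix given by
\[
\mathfrak Gx:=G_{\star\star}^{-1}(Gx)_\star=x_\star+G_{\star\star}^{-1}G_{\star\bullet}x_\bullet .
\]
Under P4 it is the matrix $\diag(\mathfrak G_\alpha,\mathfrak G_\beta)$ of \cite{source}.

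\begin{theorem}[Oracle properties]\label{thm:oracle}
Assume P1, P3, A1 and $\rho_n=O(1)$. The last condition holds under A2.
\begin{itemize}
\item[(i)] (Consistency) $A_n^{-1}(\hat\theta_n-\theta_0)=O_p(1)$.
\item[(ii)] (Selection consistency) Under A4, with probability tending to one, $\hat\theta_n=\theta_n^\circ$ and $\sgn\hat\theta_n=\sgn\theta_0$. In particular, $P(\hat\alpha_{n\bullet}=0)\to1$ and $P(\hat\beta_{n\bullet}=0)\to1$.
\item[(iii)] (Asymptotic normality) Under A3 and A4,
\begin{equation}\label{eq:exp}
\hat u_{n\star}=\mathfrak Gz_n-G_{\star\star}^{-1}\rho_{n\star}+o_p(1).
\end{equation}
If, moreover, P2 holds and $\rho_n\to0$, then
\begin{equation}\label{eq:clt}
\Big(\sqrt{n\Delta_n}(\hat\alpha_n-\alpha_0)_\star,\ \sqrt n(\hat\beta_n-\beta_0)_\star\Big)\dto\mathfrak GZ\sim N_{\m^0}\big(0,\mathfrak G\Gamma^{-1}\mathfrak G^\tr\big).
\end{equation}
For $G=\Gamma$ the covariance matrix equals $\diag\big((\Gamma^{\alpha\alpha}_{\star\star})^{-1},(\Gamma^{\beta\beta}_{\star\star})^{-1}\big)$.
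\end{itemize}
\end{theorem}

Parts (i) and (ii) contain the corresponding parts of \cite[Theorem 1]{source}. Part (iii) is stated there under P1, P2, P4, A3 and A4, with no condition on $C_n$. We do not need the block structure in P4, but we have added $\rho_n\to0$. The next result shows that this excludes only cases in which the conclusion is false.

\begin{theorem}[Necessity of the Ridge condition]\label{thm:nec}
Assume P1, P2, P3, A3 and A4, and let the Ridge coefficients be arbitrary. Then \eqref{eq:clt} holds if and only if $\rho_n\to0$.
\end{theorem}

\begin{remark}
Even A2 is not enough for \eqref{eq:clt}. Take any model with $\alpha_0\ne0$ and any initial estimator satisfying P2, and choose
\[
\hat G_n=A_n^{-2},\quad
\kappa_{n,j}=\frac1{\tilde\alpha_{n,j}^2+(n\Delta_n)^{-1}},\quad
\pi_{n,h}=\frac1{\tilde\beta_{n,h}^2+n^{-1}},\quad
\lambda_{2,n}=\sqrt{n\Delta_n},\quad\gamma_{2,n}=1 .
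\]
All of P1--P4 and A1--A4 hold, with $G=\mathbf I_\m$. By \eqref{eq:exp}, the limit law of $\sqrt{n\Delta_n}(\hat\alpha_n-\alpha_0)_\star$ has mean $-\alpha_{0\star}\neq0$.

The proof in \cite{source} uses $\rho_n\to0$ implicitly when it discards the term called $U(\hat\alpha)$. The sufficient condition $A_nC_n\to0$ appears later, in Remark 8 of that paper. The regression analogue of $\rho_n\to0$ is part of condition (A6) of \cite{zouzhang}.
\end{remark}

\begin{remark}\label{rem:random}
For random $G$, the law in \eqref{eq:clt} is normal conditionally on $G$. Parts (i) and (ii) and the expansion \eqref{eq:exp} need no assumption on the joint law of $z_n$ and $G$, but the limit law depends on it. For example, let $\alpha_0=(1,0)$ and $\rho_n\to0$. Suppose that, in the joint limit, $G$ is block-diagonal and $G^{\alpha\alpha}$ has unit diagonal and off-diagonal entry $\frac12\sgn Z_2$. Then \eqref{eq:exp} gives the limit $Z_1+\frac12|Z_2|$ for $\hat u_{n,1}$, which is not centred. This is why P2 is read jointly. Stable convergence plays the same role in \cite{sy}.
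\end{remark}

\section{Non-asymptotic bounds and the block-diagonal estimator}\label{sec:nab}

Using $\theta_0$ in place of $\theta_n^\circ$ gives bounds that hold almost surely for every $n$. This is the usual basic inequality, as in the proof of \cite[Theorem 1]{sy}. It is not needed for Theorem \ref{thm:oracle}, but it recovers Theorems 2 and 4 of \cite{source} in a few lines.

\begin{theorem}[Non-asymptotic bounds]\label{thm:nab}
For every $n$, almost surely,
\begin{equation}\label{eq:basic}
|\hat u_n|\le\frac{2\|\hat D_n\|\,|z_n|+2|\rho_n|+|w_{n\star}|}{\tau_{\min}(H_n)} .
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] If $\rho_n=O(1)$ and the sequences $\hat D_n$, $\hat D_n^{-1}$, $z_n$ and $w_{n\star}$ are bounded in $L^r$ for all $r\ge1$, then so is $\hat u_n$.
\item[(ii)] If $\hat G_n=\diag(\hat G_n^{\alpha\alpha},\hat G_n^{\beta\beta})$, then
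\begin{align*}
|\hat\alpha_n-\alpha_0|&\le\frac{2n\Delta_n\tau_{\max}(\hat D_n^{\alpha\alpha})|\tilde\alpha_n-\alpha_0|+2\lambda_{2,n}|\alpha_0|+|\kappa_{n\star}|}{n\Delta_n\tau_{\min}(\hat D_n^{\alpha\alpha})+\lambda_{2,n}},\\
|\hat\beta_n-\beta_0|&\le\frac{2n\,\tau_{\max}(\hat D_n^{\beta\beta})|\tilde\beta_n-\beta_0|+2\gamma_{2,n}|\beta_0|+|\pi_{n\star}|}{n\,\tau_{\min}(\hat D_n^{\beta\beta})+\gamma_{2,n}} .
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
In place of $|\kappa_{n\star}|$ and $|\pi_{n\star}|$, the bounds of \cite[Theorem 4]{source} have twice the norms of the full vectors of $\ell_1$ weights. These include the weights of the zero coefficients, which A4 forces to be large.
\end{remark}

\section{Proofs}\label{sec:proofs}

We drop the index $n$ throughout.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let
\[
B(\theta):=\sum_{j=1}^\m\omega_j\big(|\theta_j|-s_j\theta_j\big),
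\]
a sum of nonnegative terms. In passing from $\theta_0$ to $\theta=\theta_0+Au$, the three terms of \eqref{eq:obj} change by
\[
u^\tr\hat Du-2z^\tr\hat Du,\qquad \sum_{j}w_js_ju_j+B(\theta),\qquad u^\tr ACAu+2\rho^\tr u,
\]
respectively. Adding them gives
\begin{equation}\label{eq:id}
\mathcal F(\theta)-\mathcal F(\theta_0)=u^\tr Hu-2y^\tr u+B(\theta).
\end{equation}

Put $e:=\hat u-v$. The vector $y-Hv$ vanishes on $\star$ by \eqref{eq:cand}. It equals $g$ on $\bullet$, because $\rho$, $s$ and $ACAv$ vanish there. The sign hypothesis gives $B(\theta^\circ)=0$. Keeping only the terms with $j\in\bullet$, for which $\hat\theta_j=A_{jj}e_j$, gives $B(\hat\theta)\ge\sum_{j\in\bullet}w_j|e_j|$. Since $\theta^\circ\in\Theta$ and $H\succeq\hat D\succeq\tau\mathbf I$, we conclude from \eqref{eq:id} that
\[
0\ge\mathcal F(\hat\theta)-\mathcal F(\theta^\circ)
=e^\tr He-2(y-Hv)^\tr e+B(\hat\theta)
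\ge\tau|e|^2-\sum_{j\in\bullet}\big(2|g_j|-w_j\big)|e_j| .
\]
As $|e_j|\le|e|$, this implies \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
By P3, $\|\hat D\|$ and $1/\tau$ are $O_p(1)$. By P1, A1 and $\rho=O(1)$, so is $y$. Hence $|v|\le|y|/\tau$ and $g$ are $O_p(1)$ as well. Thus $\theta^\circ=\theta_0+Av$ converges in probability to the interior point $\theta_0$, and $\theta^\circ_\bullet=0$. With probability tending to one we therefore have $\theta^\circ\in\Theta$ and $\sgn\theta^\circ=s$, so that \eqref{eq:key} holds.

(i) The right-hand side of \eqref{eq:key} is at most $2\tau^{-1}\sum_j|g_j|=O_p(1)$. Hence $\hat u=v+O_p(1)=O_p(1)$.

(ii) Under A4 the right-hand side of \eqref{eq:key} is zero with probability tending to one, and then $\hat\theta=\theta^\circ$.

(iii) For $j\in\star$ we have $(ACA)_{jj}=A_{jj}\rho_j/\theta_{0,j}\to0$, so $H_{\star\star}\pto G_{\star\star}$. By P1, P3 and A3, $y_\star=(Gz)_\star-\rho_\star+o_p(1)$. By (ii), $\hat u_\star=H_{\star\star}^{-1}y_\star$ with probability tending to one. This proves \eqref{eq:exp}, and \eqref{eq:clt} follows from P2 by continuous mapping and Slutsky's lemma. If $G=\Gamma$, then $(\Gamma Z)_\star$ has covariance $\Gamma_{\star\star}$. Hence $\mathfrak GZ=\Gamma_{\star\star}^{-1}(\Gamma Z)_\star$ has covariance $\Gamma_{\star\star}^{-1}$, which is the stated block-diagonal matrix.
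\end{proof}

The oracle properties are now proved. The remaining two proofs concern the complementary results.

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Sufficiency is part of Theorem \ref{thm:oracle}. Conversely, assume \eqref{eq:clt}, so that $\hat u_\star=O_p(1)$. Since $\rho_\bullet=0$, only $\rho_\star$ has to be considered.

We first show that $\rho$ is bounded. Fix $k\in\star$. Obtain $\theta'$ from $\hat\theta$ by setting the coordinates in $\bullet$ to zero and replacing $\hat\theta_k$ with $\hat\theta_k-A_{kk}s_k$. Then $u':=A^{-1}(\theta'-\theta_0)=O_p(1)$. With probability tending to one, therefore,
\[
\theta'\in\Theta\qquad\text{and}\qquad s_k\hat\theta_k\ge s_k\theta'_k\ge\tfrac12|\theta_{0,k}| .
\]
On this event $|\theta'_j|\le|\hat\theta_j|$ for all $j$. Passing from $\hat\theta$ to $\theta'$ thus does not increase the $\ell_1$ term, and it lowers the Ridge term by at least
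\[
C_{kk}\big(\hat\theta_k^2-(\theta'_k)^2\big)=C_{kk}A_{kk}\,s_k(\hat\theta_k+\theta_k')\ge|\rho_k| .
\]
Now $\mathcal F(\hat\theta)\le\mathcal F(\theta')$, and the first term of \eqref{eq:obj} is nonnegative at $\hat\theta$. It follows that, on the same event,
\[
|\rho_k|\le(u'-z)^\tr\hat D(u'-z)=O_p(1).
\]
Being deterministic, $\rho$ is bounded, and so \eqref{eq:exp} applies.

Let $c$ be a limit point of $\rho_\star$. By \eqref{eq:exp} and \eqref{eq:clt}, the vectors $\mathfrak GZ-G_{\star\star}^{-1}c$ and $\mathfrak GZ$ have the same law. If $c\ne0$, the scalar product of the first with $c$ is almost surely strictly smaller than that of the second. This is impossible for two random variables with the same law. Hence $c=0$ and $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nab}]
Take $\theta=\hat\theta$ in the identity \eqref{eq:id}, which holds without any hypothesis on $\theta^\circ$. Since $\theta_0\in\Theta$ and $B\ge0$, we obtain $\tau_{\min}(H)|\hat u|^2\le2|y|\,|\hat u|$. The definition of $y$ now gives \eqref{eq:basic}. Part (i) follows from $1/\tau_{\min}(H)\le\|\hat D^{-1}\|$ and H\"older's inequality.

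In (ii), the minimization over $\Theta_\alpha\times\Theta_\beta$ splits into two problems of the form \eqref{eq:obj}, and \eqref{eq:basic} applies to each. For the first, with $T:=n\Delta_n$, it reads
\[
\sqrt T\,|\hat\alpha-\alpha_0|\le\frac{2\tau_{\max}(\hat D^{\alpha\alpha})\sqrt T\,|\tilde\alpha-\alpha_0|+(2\lambda_2|\alpha_0|+|\kappa_\star|)/\sqrt T}{\tau_{\min}(\hat D^{\alpha\alpha})+\lambda_2/T},
\]
which is the stated bound. The second problem is treated in the same way, with $n$ in place of $T$.
\end{proof}

\end{document}
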